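\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\QED}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf\large Almost Sure Limit Laws for Extremes of Jointly Gaussian Arrays\\ with Arbitrary Correlations between Rows}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract:} We study triangular arrays of jointly Gaussian standard random variables. If the row maxima have the Gumbel limit with the classical norming constants, then the maxima of rows $m$ and $n$ are asymptotically independent as $m\to\infty$ and $n/m\to\infty$. Nothing else is assumed about the correlations, within rows or between them. Consequently, if the classically normalised componentwise maxima converge to a law with standard Gumbel marginals, such as the H\"usler-Reiss law, then the corresponding logarithmic averages converge in probability. The convergence is almost sure if the marginals converge at rate $(\ln\ln n)^{-\kappa}$ for a large absolute constant $\kappa$, and this can fail for $\kappa=1$. For rows satisfying a Berman condition, or a strong dependence condition of Mittal-Ylvisaker type, with error $o(1/\ln\ln\ln n)$, we determine the almost sure behaviour whatever the correlations between rows. In the Berman case this rate is sharp. In the strongly dependent case the answer is governed by the row means, and for a single stationary sequence the logarithmic averages have no deterministic limit.

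\section{Introduction and Main Results}

Componentwise maxima of bivariate Gaussian triangular arrays lead to the H\"usler-Reiss distribution
\[
H_\lambda(x,y)=\exp\Bigl(-\Phi\Bigl(\lambda+\frac{x-y}{2\lambda}\Bigr)e^{-y}-\Phi\Bigl(\lambda+\frac{y-x}{2\lambda}\Bigr)e^{-x}\Bigr),\qquad \lambda\in[0,\infty],
\]
where $\Phi$ is the standard Gaussian distribution function. Its marginals equal $\Lambda(x)=\exp(-e^{-x})$. H\"usler and Reiss (1989) obtained it for rows of independent vectors, and Hashorva and Weng (2013) for weakly dependent stationary rows.

A weak limit theorem concerns one row at a time. Its almost sure version, in which probabilities are replaced by logarithmic averages of indicators, involves the joint law of all rows. For maxima of iid sequences it is due to Fahrner and Stadtm\"uller (1998) and Cheng et al.\ (1998). Berkes and Cs\'aki (2001) showed that, for independent variables, essentially every weak limit theorem has such a version. For dependent Gaussian maxima the known results rest on covariance conditions, see Cs\'aki and Gonchigdanzan (2002) and Chen and Lin (2006). The result for arrays, Theorem 2.2 of Hashorva and Weng (2013), requires Berman's condition with an extra factor $(\ln\ln n)^{1+\epsilon}$, both within each row and between different rows. The strongly dependent case is left open there.

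We show that no condition between rows is needed, and that the conditions within rows can be replaced by the weak limit theorem itself, with a very slow rate. Fix $d\ge1$. By a \emph{Gaussian array} we mean any jointly Gaussian family
\[
\bigl\{X^{(i)}_{n,k}:\ 1\le i\le d,\ 1\le k\le n,\ n\ge2\bigr\}
\]
of variables with mean zero and variance one. Put $u_n(x)=a_nx+b_n$, where
\[
a_n=\frac1{\sqrt{2\ln n}},\qquad b_n=\sqrt{2\ln n}-\frac{\ln(4\pi\ln n)}{2\sqrt{2\ln n}},
\]
and define
\[
M_n^{(i)}=\max_{k\le n}X^{(i)}_{n,k},\qquad
\xi_n=\Bigl(\frac{M_n^{(i)}-b_n}{a_n}\Bigr)_{i\le d},\qquad
\delta_n=\max_{i\le d}\,\sup_{u\in\R}\bigl|\PP(M_n^{(i)}\le u)-\Phi^n(u)\bigr|.
\]
Thus $\delta_n\to0$ says exactly that each component of $\xi_n$ converges in distribution to $\Lambda$. Inequalities between vectors are componentwise. Our first result holds for every Gaussian array.

\begin{theo}\label{T1}
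There is an absolute constant $c>0$ such that for every Gaussian array, all $f,g\in C_c^2(\R^d)$ and all $2\le m\le n$
\[
\bigl|\Cov\bigl(f(\xi_m),g(\xi_n)\bigr)\bigr|\le C\Bigl(\delta_m+\delta_n+\frac mn+\frac1{\ln m}\Bigr)^{c},
\]
where $C$ depends only on $d,f,g$. In particular, if $\delta_n\to0$, then $\xi_m$ and $\xi_n$ are asymptotically independent as $m\to\infty$ and $n/m\to\infty$.
\end{theo}

We denote logarithmic averages by $\LL_n[y_k]=\frac1{\ln n}\sum_{k=2}^n y_k/k$.

\begin{theo}\label{T2}
Consider an arbitrary Gaussian array.

\noindent{\rm(i)} Let $d=1$. Then $\LL_n[\I(\xi_k\le x)]\to\Lambda(x)$ in probability for all $x\in\R$ if and only if $\LL_n[\delta_k]\to0$.

\noindent{\rm(ii)} If $\xi_n$ converges in distribution to a distribution function $H$ with marginals $\Lambda$, then
\begin{equation}\label{ASLT}
\lim_{n\to\infty}\ \sup_{x\in\R^d}\bigl|\LL_n[\I(\xi_k\le x)]-H(x)\bigr|=0
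\end{equation}
in probability.

\noindent{\rm(iii)} There is an absolute constant $\kappa$ such that, if in {\rm(ii)} also $\delta_n=O((\ln\ln n)^{-\kappa})$, then \eqref{ASLT} holds almost surely.
\end{theo}

More can be said when the correlations within rows are known. The following assumption covers both weak and strong dependence. It restricts each component of each row separately.

\medskip
\noindent{\bf Assumption A}: There are constants $\tau_1,\dots,\tau_d\ge0$ and positive numbers $\varepsilon_n=o(1/\ln\ln\ln n)$ such that for each $i\le d$, with $r_{jk}=\corr(X^{(i)}_{n,j},X^{(i)}_{n,k})$, and for every $A>0$
\begin{equation}\label{assA}
\sum_{j\ne k:\ |r_{jk}\ln n-\tau_i|>\varepsilon_n} n^{-2/(1+|r_{jk}|)}=O\bigl((\ln n)^{-A}\bigr).
\end{equation}

\noindent Write $\tau=(\tau_1,\dots,\tau_d)$, and define the vector $Z_n$ of scaled row means by
\begin{equation}\label{defZ}
Z_n^{(i)}=\frac{\sqrt{2\ln n}}{n}\sum_{k=1}^nX^{(i)}_{n,k}\quad\text{if }\tau_i>0,\qquad Z_n^{(i)}=0\quad\text{if }\tau_i=0.
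\end{equation}

\begin{theo}\label{T3}
Let a Gaussian array satisfy Assumption A, and let $\xi_n-Z_n+\tau$ converge in distribution to a continuous distribution function $H$. Then almost surely, for all $x\in\R^d$,
\begin{equation}\label{ASLT2}
\lim_{n\to\infty}\LL_n\bigl[\I(\xi_k\le x)-H(x+\tau-Z_k)\bigr]=0.
\end{equation}
In particular, if $\tau=0$, then \eqref{ASLT} holds almost surely.
\end{theo}

Section 2 applies these results to H\"usler-Reiss arrays and to strongly dependent sequences, and shows that the rates cannot be dropped. All proofs are in Section 3.

\section{Discussion and Extensions}

Joint Gaussianity is what forces the rows to decouple. Rows of iid Gaussian variables can be coupled, in a non-Gaussian way, so that $\Phi^n(M_n)$ is the same random variable for all $n$, and then \eqref{ASLT} fails. Minima need no separate treatment, since adding the variables $-X^{(i)}_{n,k}$ as further components affects neither $\delta_n$ nor Assumption A.

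We turn to the arrays of Hashorva and Weng (2013). Here $d=2$, and $\rho_0(n)=\corr(X^{(1)}_{n,k},X^{(2)}_{n,k})$ satisfies $(1-\rho_0(n))\ln n\to\lambda^2$. For $k\neq l$ the correlations $\corr(X^{(i)}_{n,k},X^{(j)}_{n,l})=\rho_{ij}(|k-l|,n)$ are bounded in modulus by some $\sigma<1$, and for some $0<\alpha<\frac{1-\sigma}{1+\sigma}$
\begin{equation}\label{HW}
\varepsilon_{ij}(n):=\max_{n^\alpha\le k<n}|\rho_{ij}(k,n)\ln k-\tau_{ij}|\to0,\qquad i,j\in\{1,2\}.
\end{equation}
In the \emph{weakly dependent} case all $\tau_{ij}$ vanish. Their Theorem 1.1 then gives the limit law $H_\lambda$ for $\xi_n$. If $\lambda<\infty$, their Theorem 2.1 gives the limit law $H_\lambda\otimes H_\lambda$ for $(\xi_n,\xi_n^-)$, where $\xi_n^-$ is formed from the variables $-X^{(i)}_{n,k}$.

In the \emph{strongly dependent} case all $\tau_{ij}$ are positive, $\tau_{12}^2\le\tau_{11}\tau_{22}$, and $\tilde\lambda^2:=\lambda^2+\tau_{12}-(\tau_{11}+\tau_{22})/2\ge0$. Their Theorem 1.2 states that
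\begin{equation}\label{mix}
\PP(\xi_n\le x)\to\E\,H_{\tilde\lambda}(x+\tau-Z),
\end{equation}
where $\tau=(\tau_{11},\tau_{22})$ and $Z$ is centred Gaussian with covariance matrix $(2\tau_{ij})$.

\begin{korr}\label{C1}
Let the rows of a Gaussian array be as just described, with $\varepsilon_{ii}(n)=o(1/\ln\ln\ln n)$ for $i=1,2$. The correlations between rows are arbitrary.

\noindent{\rm(i)} In the weakly dependent case $\LL_n[\I(\xi_k\le x)]\to H_\lambda(x)$ almost surely. If $\lambda<\infty$, then also $\LL_n[\I(\xi_k\le x,\ \xi_k^-\le y)]\to H_\lambda(x)H_\lambda(y)$ almost surely.

\noindent{\rm(ii)} In the strongly dependent case \eqref{ASLT2} holds almost surely with $H=H_{\tilde\lambda}$. If moreover
\[
\max_{m<n}\max_{i,j}|\Cov(Z_m^{(i)},Z_n^{(j)})|=O\bigl((\ln\ln n)^{-1-\epsilon}\bigr)\quad\text{for some }\epsilon>0,
\]
then $\LL_n[\I(\xi_k\le x)]$ converges almost surely to the limit in \eqref{mix}.
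\end{korr}

Part (i) removes all assumptions between rows from Theorem 2.2 of Hashorva and Weng (2013), and weakens the rate within rows. Part (ii) answers their question on strong dependence. Some condition on the row means is indispensable in its last statement, as the next result shows. Strongly dependent sequences were considered earlier by Lin (2009); note that by this result their logarithmic averages have no deterministic limit.

\begin{korr}\label{C2}
Let $d=1$ and $X_{n,k}=X_k$, where $(X_k)$ is a standard stationary Gaussian sequence whose correlations satisfy $r(n)\ln n=\tau+o(1/\ln\ln\ln n)$ with $\tau>0$. Let $W$ be a standard Brownian motion. Then for each $x\in\R$
\[
\frac1{\ln n}\sum_{k=2}^n\frac1k\,\I(M_k\le u_k(x))\ \stackrel{d}{\longrightarrow}\ \int_0^1\Lambda\Bigl(x+\tau-\sqrt{2\tau/s}\;W(s)\Bigr)ds,
\]
and this limit is not degenerate. On the other hand, almost surely
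\[
\frac1{\ln\ln n}\sum_{k=2}^n\frac1{k\ln k}\,\I(M_k\le u_k(x))\ \longrightarrow\ \E\,\Lambda\bigl(x+\tau-\sqrt{2\tau}\,W(1)\bigr).
\]
\end{korr}

Our last result shows that a power of $\ln\ln n$ is the right scale in Theorem \ref{T2}, and that the triple logarithm in Theorem \ref{T3} is sharp for $\tau=0$.

\begin{theo}\label{T4}
Let $d=1$. For each of the following properties there is a Gaussian array having it, such that $\delta_n\to0$ but \eqref{ASLT} with $H=\Lambda$ does not hold almost surely:

\noindent{\rm(a)} $\delta_n=O(1/\ln\ln n)$;

\noindent{\rm(b)} all correlations in row $n$ equal $r_n$, where $r_n\ln n\,\ln\ln\ln n$ tends to a prescribed constant $\beta>0$.
\end{theo}

We do not determine the best exponent in Theorem \ref{T2}. The proof, in which no constant is optimised, gives $\kappa=2500$. Arrays with clustered extremes, as in Hsing et al.\ (1996), are not covered.

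The normal comparison lemma cannot give Theorem \ref{T1} directly. Indeed, $\delta_n\to0$ allows $o(n)$ entries of every row to equal one fixed variable, and the comparison sums then diverge. We instead reveal the array along a Brownian motion. Reading the comparison identity backwards, we show that a row with small $\delta_n$ has nearly uncorrelated high entries, and that its maximum is decided in a last time interval of length about $1/\ln n$. During that interval two rows can interact only through correlated high entries. Finally, if a high entry of the short row is correlated with one high entry of the long row, then it is correlated with many slightly lower ones. These would have to be correlated with each other, which was excluded.

Several ingredients are classical. The interpolation in Lemma \ref{L1} is a martingale form of the one of Berman (1964), see also Leadbetter et al.\ (1983). The inequality $\liminf\PP(M_n\le u_n(x))\ge\Lambda(x)$, which it yields in passing, also follows from Mulgund (2026). Lemma \ref{L2} combines the convex correlation argument of Hu (1997) with the domination device of Newman (1980). For the use of \eqref{cov} with maxima see Chatterjee (2008). Centring by the sample mean goes back to McCormick (1980).

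\section{Further Results and Proofs}

We first fix notation and prove six lemmas. The letters $C,c$ denote positive constants which may depend on $d$, on the test functions and on the constants in Assumption A, but not on $m,n,z$. The parameter $z$ is always assumed to exceed a sufficiently large such constant. We write $\ell=\ell_n=\sqrt{2\ln n}$, $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$.

If $X$ is standard Gaussian, then $\ell(X-b_n)$ has density
\begin{equation}\label{dens}
\frac{\varphi(u_n(x))}{\ell}=\frac1n\exp\Bigl(-x-\frac{(x-\ln(\sqrt{2\pi}\,\ell))^2}{2\ell^2}\Bigr)\le\frac{e^{-x}}n .
\end{equation}
For $0\le u\le v$ and a standard Gaussian pair $(X,X')$ with correlation $r$ we have
\begin{equation}\label{tail}
\bar\Phi(v)\le\bar\Phi(u)e^{-(v^2-u^2)/2},\qquad \PP(X>u,\,X'>u)\le\bar\Phi\bigl(u\sqrt{2/(1+|r|)}\bigr).
\end{equation}

Only the law of the array matters. We may therefore take $X^{(i)}_{n,k}=B_1(v^{(i)}_{n,k})$, where the $v^{(i)}_{n,k}$ are unit vectors in a Hilbert space and $B$ is a cylindrical Brownian motion on it with filtration $(\F_t)$. Put $F(t)=\E(F\mid\F_t)$. If $F$ is a Lipschitz function of finitely many entries, then $dF(t)=\langle\E(\nabla F\mid\F_t),dB_t\rangle$. Hence for two such functions
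\begin{equation}\label{cov}
\E\bigl[(F-F(s))(G-G(s))\bigr]=\int_s^1\E\bigl\langle\nabla F(B_1),\nabla G(B_1^t)\bigr\rangle\,dt,
\end{equation}
where $B^t$ agrees with $B$ up to time $t$ and then continues independently. Set
\[
t_n(z)=1-e^{z/4}/\ell_n^2 .
\]
If $u=u_n(x)\ge\ell/\sqrt2$ and $0\le t\le t_n(z)$, then \eqref{dens} and \eqref{tail} give, for any entry $X$,
\begin{equation}\label{diag}
n\,\E\bigl[\PP(X>u\mid\F_t)^2\bigr]\le n\bar\Phi(u)e^{-u^2(1-t)/4}\le\exp\bigl(-x-e^{z/4}/8\bigr).
\end{equation}

A \emph{scalar row} is a family $X_j=B_1(v_j)$, $j\le n$, with unit vectors $v_j$. We write $r_{jk}=\langle v_j,v_k\rangle$, $M=\max_jX_j$, $x_j=\ell(X_j-b_n)$ and
\[
N(z)=\#\{j:x_j>z\},\qquad \varrho(y)=\max\{|r_{jk}|:\ j\ne k,\ x_j\ge-y,\ x_k\ge-y\},
\]
where $\max\emptyset=0$. We call the scalar row \emph{$z$-regular} if
\[
\ell_n\ge e^{200z},\qquad \E(N(z)-1)_+\le e^{-7z/4},\qquad \E\varrho(32z)\le e^{-4z}.
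\]

Two summation facts will be used.
\begin{itemize}
\item[(S1)] If $\E|Y_k|=O((\ln\ln k)^{-2})$, then $\LL_n[Y_k]\to0$ a.s. This is Kronecker's lemma, because $\sum_k\E|Y_k|/(k\ln k)<\infty$.
\item[(S2)] If the $Y_k$ are uniformly bounded and $\E(\LL_n[Y_k])^2=O((\ln\ln n)^{-1-\epsilon})$, then $\LL_n[Y_k]\to0$ a.s. Indeed, the Borel-Cantelli lemma applies along $n_s=\lceil\exp\exp(s^\theta)\rceil$ with $1/(1+\epsilon)<\theta<1$, and $\ln n_{s+1}/\ln n_s\to1$.
\end{itemize}

\begin{lem}\label{L1}
Consider a scalar row with $\ell\ge e^{200z}$, and let $u=u_n(x)$ with $|x|\le32z$. Then $\PP(M\le u)\ge\Phi^n(u)-e^{-300z}$. If moreover $\sup_w|\PP(M\le w)-\Phi^n(w)|\le e^{-300z}$, then the row is $z$-regular and
\[
\Var\,\PP(M\le u\mid\F_{t_n(z)})\le Ce^{-150z}.
\]
\end{lem}

\noindent\textbf{Proof.} Put $t_0=t_n(z)\ge1/2$ and note that $u\ge\ell/\sqrt2$. For $t<1$ let
\[
\zeta_j=\frac{u-X_j(t)}{\sqrt{1-t}},\qquad q_j=\Phi(\zeta_j),\qquad g_j=\frac{\varphi(\zeta_j)}{\sqrt{1-t}},\qquad\theta_j=\frac{g_j}{q_j},\qquad V_t=\prod_jq_j .
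\]
Then $dq_j=-g_j\,dX_j(t)$, $V_0=\Phi^n(u)$, and $V_t\to\I(M\le u)$ a.s.\ as $t\uparrow1$. By It\^o's formula
\begin{equation}\label{ito}
dV_t=-V_t\sum_j\theta_j\,dX_j(t)+\frac12V_t\sum_{j\ne k}r_{jk}\theta_j\theta_k\,dt .
\end{equation}
For $j\neq k$ we have $V_t\theta_j\theta_k\le g_jg_k$, and $\E g_jg_k$ is the density at $(u,u)$ of a standard Gaussian pair with correlation $tr_{jk}$. So the drift is integrable, and taking expectations gives
\begin{equation}\label{ident}
2\bigl(\PP(M\le u)-\Phi^n(u)\bigr)=I_1-I_2+I_3-2I_4,
\end{equation}
where
\begin{align*}
I_1&=\int_0^{t_0}\E\, V_t\Bigl|\sum_j\theta_jv_j\Bigr|^2dt,& I_2&=\int_0^{t_0}\E\, V_t\sum_j\theta_j^2\,dt,\\
I_3&=\int_{t_0}^1\E\, V_t\sum_{j\ne k}|r_{jk}|\theta_j\theta_k\,dt,& I_4&=\int_{t_0}^1\E\, V_t\sum_{r_{jk}<0}|r_{jk}|\theta_j\theta_k\,dt .
\end{align*}

We show that $I_2$ and $I_4$ are small for every correlation matrix. The function $\phi(q)=q\ln q+1-q$ satisfies $\phi''(q)=1/q$ and $0\le\phi(q)\le(1-q)^2$. Since $V_t\theta_j^2\le g_j^2/q_j$, It\^o's formula and \eqref{diag} yield
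\[
I_2\le2\sum_j\E\phi(q_j(t_0))\le2\exp(32z-e^{z/4}/8).
\]
If $r_{jk}<0$, $t\ge1/2$ and $s=t|r_{jk}|$, then
\[
|r_{jk}|\,\E g_jg_k\le2\varphi(u)^2\frac{s}{1-s}\exp\Bigl(-\frac{u^2s}{1-s}\Bigr)\le\frac{\varphi(u)^2}{u^2}\le\frac{2e^{-2x}}{n^2}.
\]
Thus $I_4\le2e^{64z}(1-t_0)\le 2e^{-335z}$. As $I_1,I_3\ge0$, the first claim follows from \eqref{ident}.

Under the additional hypothesis, \eqref{ident} gives $I_1+I_2+I_3\le Ce^{-300z}$. By \eqref{ito}, the difference $\PP(M\le u\mid\F_{t_0})-V_0$ is the sum of a stochastic integral with second moment at most $I_1$ and a term with $L^1$ norm at most $I_1+I_2+I_3$. So it has $L^1$ norm at most $Ce^{-150z}$. Since it is bounded by one, the variance bound follows.

It remains to check regularity. With $p=\bar\Phi(u_n(z))\le e^{-z}/n$,
\[
\E(N(z)-1)_+=np-1+\PP(N(z)=0)\le np-1+(1-p)^n+e^{-300z}\le e^{-2z}.
\]
Next, take $x=y:=32z$ and $t=1-s/\ell^2$ with $y\le s\le2y$, so that $t\ge t_0$. The vector $(X_j(t)/\sqrt t)_j$ is a copy of the row. Let $x_j'$ and $\varrho'$ refer to this copy. If $x_j'\ge-y$, then
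\[
\zeta_j=\frac{y+\ell b_n(1-\sqrt t)-\sqrt t\,x_j'}{\sqrt s}\le\frac{2y+s}{\sqrt s}\le3\sqrt y .
\]
As $\varphi/\Phi$ decreases, this implies $\theta_j\ge\ell s^{-1/2}\varphi(3\sqrt y)$. Moreover $\PP(V_t\le1/2)\le2n\bar\Phi(u)\le2e^{-y}$. Keeping only the pair that attains $\varrho'(y)$ and integrating over $s$, we get
\[
I_3\ge ce^{-9y}\bigl(\E\varrho(y)-2e^{-y}\bigr).
\]
Since $9y=288z$, it follows that $\E\varrho(y)\le Ce^{-12z}$. \QED

\begin{lem}\label{L2}
Let $f\in C_c^2(\R^d)$ and $F=f(\xi_n)$. If $\ell_n\ge e^{200z}$ and $\delta_n\le e^{-300z}$, then $\Var F(t_n(z))\le Ce^{-16z}$.
\end{lem}

\noindent\textbf{Proof.} Put $t_0=t_n(z)$, $\Gamma_F(t)=\Var F(t)$, $\psi(x)=\ln(1+e^x)$ and
\[
G=\sum_i\psi(\xi_n^{(i)})=\sum_i\int_\R\psi'(x)\I(\xi_n^{(i)}>x)\,dx .
\]
The standard deviation of $\PP(\xi^{(i)}_n>x\mid\F_{t_0})$ is at most $\min(1,e^{-x/2})$ by \eqref{dens}. For $|x|\le32z$ it is at most $Ce^{-75z}$ by Lemma \ref{L1}. Since $\psi'(x)\le\min(1,e^x)$, Minkowski's inequality gives $\Gamma_G(t_0)^{1/2}\le Ce^{-16z}$.

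We work in the finite-dimensional span of the vectors of row $n$. There $F(t)=\hat F_t(B_t)$, where $\hat F_t(y)=\E F(y+B_{1-t})$ is smooth for $t<1$. It\^o's isometry gives
\[
\Gamma_F'(t)=\E|\nabla\hat F_t(B_t)|^2,\qquad \Gamma_F''(t)=\E\|\nabla^2\hat F_t(B_t)\|_{HS}^2,
\]
and both are non-decreasing in $t$. The same holds for $G$.

For $C$ large the functions $C\sum_i\psi(x_i)\pm f(x)$ are convex and increasing in each coordinate. Each $\xi_n^{(i)}$ is a convex function of $B_1$, so $CG\pm F$ are convex as well. Hence the matrices $C\nabla^2\hat G_t\pm\nabla^2\hat F_t$ are positive semidefinite, and their product has non-negative trace. This gives $\Gamma_F''\le C^2\Gamma_G''$, and therefore
\[
\Gamma_F(t_0)\le\Gamma_F'(0)+C^2\Gamma_G(t_0).
\]
Finally, for a unit vector $e$, convexity of the $\xi_n^{(i)}$ implies $\partial_e^2G\ge\sum_i\psi''(\xi_n^{(i)})(\partial_e\xi_n^{(i)})^2\ge c(\partial_eF)^2$ in the sense of measures. Thus $(\E\partial_eF)^2\le C\partial_e^2\hat G_0(0)$, and
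\[
\Gamma_F'(0)=|\E\nabla F|^2\le C\,\Gamma_G''(0)^{1/2}\le C\,\Gamma_G(t_0)^{1/2}.
\]
This proves the lemma. \QED

The next lemma says that one high value rarely occurs without many lower ones. Fix a smooth, positive, non-decreasing function $\chi$ with $\chi(s)=e^{2s}$ for $s\le-1$ and $\chi(s)=1$ for $s\ge0$. Put
\[
h(y)=e^{y/4}\chi(y+16z),\qquad \bar h(y)=\min\bigl(h(y),e^{-4z}\bigr).
\]
Then $h'\ge0$ and $h'+|h''|\le Ch$. Also $\bar h=h$ on $(-\infty,-16z]$.

\begin{lem}\label{L3}
Let $(y_j)$ be a finite Gaussian vector with $\E y_j=-\mu_j\le-128z$ and $\Var y_j\le3\mu_j$. Let $S=\sum_jh(y_j)$ and $\bar S=\sum_j\bar h(y_j)$. Then
\[
\E\bigl[S(1+S)^{-41/40}\bigr]\le C\,\E\min(1,\bar S).
\]
\end{lem}

\noindent\textbf{Proof.} Let $w(x)=(1+x)^{-41/40}$, $S_s=\sum_{\mu_j\le s}h(y_j)$ and
\[
A_j=(y_j+\mu_j)h'(y_j)-\Var(y_j)\,h''(y_j).
\]
Gaussian integration by parts gives, for every $s>0$,
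\[
\E\sum_{\mu_j\le s}w(S_s)A_j=\E\,w'(S_s)\sum_{\mu_j,\mu_k\le s}\Cov(y_j,y_k)h'(y_j)h'(y_k)\le0 .
\]
Integrating against $s^{-2}ds$ we obtain
\begin{equation}\label{ibp}
\E\sum_jw_j\frac{A_j}{\mu_j}\le0,\qquad\text{where}\quad w_j:=\mu_j\int_{\mu_j}^\infty w(S_s)\frac{ds}{s^2}\in\bigl[w(S),\,w(S_{\mu_j})\bigr].
\end{equation}

We bound $A_j$ from below in three ranges.
\begin{itemize}
\item If $y_j\ge-16z$, then $y_j+\mu_j\ge7\mu_j/8$, so $A_j\ge(\frac7{32}-\frac3{16})\mu_jh(y_j)$.
\item If $-\mu_j\le y_j<-16z$, then $A_j\ge-C\mu_j\bar h(y_j)$.
\item If $y_j<-\mu_j$, then $h(y_j)=h(-\mu_j)e^{9(y_j+\mu_j)/4}$, so $A_j\ge-C\mu_j\bar h(y_j)-h(-\mu_j)$.
\end{itemize}
In all cases $A_j/\mu_j\ge h(y_j)/32-C\bar h(y_j)-h(-\mu_j)$.

Ordering the indices by the size of $\mu_j$ shows that $\sum_jw(S_{\mu_j})h(y_j)\le\int_0^\infty w=40$. Hence $\sum_jw_j\bar h(y_j)\le\min(40,\bar S)$. Put $S^0=\sum_jh(-\mu_j)$. From \eqref{ibp} and the trivial bound $Sw(S)\le1$ we get
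\[
\E[Sw(S)]\le C\,\E\min(1,\bar S)+C\min(1,S^0).
\]
The reflected vector $y_j^*=-2\mu_j-y_j$ has the same law as $(y_j)$, and $\max(y_j,y_j^*)\ge-\mu_j$. Therefore $\bar S+\bar S^*\ge S^0$, which implies $\min(1,S^0)\le2\,\E\min(1,\bar S)$. \QED

\begin{lem}\label{L4}
Let $(X_k)_{k\le m}$ and $(Y_j)_{j\le n}$ be jointly Gaussian $z$-regular scalar rows with $n\ge e^{130z}m$. Put $x_k=\ell_m(X_k-b_m)$, $y_j=\ell_n(Y_j-b_n)$ and $\gamma_{kj}=\corr(X_k,Y_j)$. Then
\[
\E\max\bigl\{|\gamma_{kj}|:\ |x_k|\le z/10,\ |y_j|\le z/10\bigr\}\le Ce^{-z/2}.
\]
\end{lem}

\noindent\textbf{Proof.} Pairs with $|\gamma_{kj}|<e^{-z}$ can be ignored. Let $u=u_m(-z/10)$ and $v=u_n(-z/10)$. If $\gamma_{kj}\le-e^{-z}$, then
\[
\PP(X_k\ge u,\,Y_j\ge v)\le\bar\Phi(u)\bar\Phi(v+e^{-z}u)\le\bar\Phi(u)\bar\Phi(v)\exp(-e^{-z}uv).
\]
All such pairs together contribute at most $e^{z/5}\exp(-e^{-z}\ell_m\ell_n/2)\le e^{-z}$.

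For the remaining pairs put $J_k=\{j:\gamma_{kj}\ge e^{-z}\}$ and
\[
p_k(a)=\PP\Bigl(\max_{j\in J_k}y_j\ge-z/10\ \Big|\ X_k=a\Bigr).
\]
This function of $a$ is non-decreasing. By \eqref{dens} these pairs contribute at most
\begin{equation}\label{target}
\frac{e^{z/10}}m\sum_kp_k(u_m(z)).
\end{equation}

Let $u_m(z)\le a\le u_m(z+1)$. By \eqref{dens} we have $\bar\Phi(a)\ge ce^{-z}/m\ge e^{128z}/n$, so $0<a\le u_n(-128z)$. Given $X_k=a$, each $y_j$ with $j\in J_k$ has mean $-\mu_j$, where
\[
\mu_j=\ell_n(b_n-\gamma_{kj}a)\ge\max\bigl(128z,\ \ell_nb_n(1-\gamma_{kj})\bigr),
\]
and variance $\ell_n^2(1-\gamma_{kj}^2)\le3\mu_j$. So Lemma \ref{L3} applies conditionally to $(y_j)_{j\in J_k}$. Let $S,\bar S$ be the corresponding sums.

If $-z/10\le\max_{J_k}y_j\le2z$ and $\bar S\le1$, then $e^{-z/40}\le S\le e^{9z/2}$, and hence $S(1+S)^{-41/40}\ge ce^{-z/8}$. It follows that
\begin{equation}\label{pk}
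p_k(a)\le Ce^{z/8}\,\E\Bigl[\min(1,\bar S)+\I\bigl(\max_{j\le n}y_j>2z\bigr)\ \Big|\ X_k=a\Bigr].
\end{equation}

We now bound the integrand by a variable that does not depend on $k$. Let $\varrho=\varrho(32z)$ refer to the row $(Y_j)$, and let $\nu$ be the number of $j\in J_k$ with $y_j\ge-32z$. The sum of the corresponding unit vectors has inner product at least $\nu e^{-z}$ with the unit vector of $X_k$. Hence $\nu^2e^{-2z}\le\nu+\nu^2\varrho$, and so $\nu\le2e^{2z}$ whenever $\varrho\le e^{-2z}/2$. The integrand in \eqref{pk} is therefore at most $2R$, where
\[
R=\min\Bigl\{1,\ 2e^{-2z}+\I\bigl(\varrho>e^{-2z}/2\bigr)+\I\bigl(\max_{j\le n}y_j>2z\bigr)+\sum_{j\le n:\ y_j<-32z}h(y_j)\Bigr\}.
\]
By regularity and \eqref{dens}, $\E R\le Ce^{-2z}$.

Integrate \eqref{pk} over the event $z<x_k\le z+1$, which has probability at least $ce^{-z}/m$, and sum over $k$. With $N=\#\{k:x_k>z\}$ we get
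\[
\frac1m\sum_kp_k(u_m(z))\le Ce^{9z/8}\,\E[RN]\le Ce^{9z/8}\bigl(\E R+\E(N-1)_+\bigr)\le Ce^{-5z/8}.
\]
Thus \eqref{target} is at most $Ce^{-z/2}$. \QED

From now on $z_n=8\ln\ln\ln n$ and $t_n=t_n(z_n)=1-(\ln\ln n)^2/\ell_n^2$ for large $n$. Finitely many terms do not affect any of the limits below. We call row $n$ of an array $z$-regular if its $d$ scalar rows are $z$-regular.

\begin{lem}\label{L5}
Let the components of $Z_n\in\R^d$ be linear combinations of the entries of row $n$, with variances at most $C$. Let $F_n=f(\xi_n-Z_n)g(Z_n)$, where $f\in C_c^2(\R^d)$, and $g\in C^1(\R^d)$ is bounded with bounded gradient.

\noindent{\rm(i)} If rows $m$ and $n$ are $z$-regular and $n\ge e^{130z}m$, then for $t_n(z)\le s\le1$
\[
\bigl|\E[(F_m-F_m(s))(F_n-F_n(s))]\bigr|\le Ce^{-z/4}.
\]
This remains true if $F_m$ and $F_n$ are formed with different functions $f,g$.

\noindent{\rm(ii)} Suppose that, for large $n$, every row $m$ with $\sqrt{\ln n}\le\ln m\le\ln n$ is $z_n$-regular. Then $\LL_n[F_k-F_k(t_k)]\to0$ almost surely.
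\end{lem}

\noindent\textbf{Proof.} (i) Let $v_n^{(i)}$ be the unit vector of an entry attaining $M_n^{(i)}$. Almost surely
\[
\nabla F_n=\ell_n\,g(Z_n)\sum_i\partial_if(\xi_n-Z_n)\,v_n^{(i)}+O(1).
\]
If the sum does not vanish, then either all $|\xi_n^{(i)}|\le z/10$ or $|Z_n|>z/20$. The latter event has probability at most $Ce^{-cz^2}$. The same holds for row $m$.

Row $m$ evaluated at $B_1$ and row $n$ evaluated at $B_1^t$ are jointly Gaussian and $z$-regular. Their cross-correlations are the inner products of the unit vectors multiplied by $t\ge1/2$. By Lemma \ref{L4}, the integrand in \eqref{cov} has modulus at most $C\ell_n^2e^{-z/2}+C\ell_n\le C\ell_n^2e^{-z/2}$. Since $1-s\le e^{z/4}/\ell_n^2$, (i) follows.

(ii) The variables $D_k=F_k-F_k(t_k)$ are uniformly bounded. Let $m\le k\le n$ with $\ln m\ge\sqrt{\ln n}$ and $k\ge e^{130z_k}m$. By orthogonality of martingale increments and (i) with $s=\max(t_m,t_k)$,
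\[
|\E D_mD_k|\le Ce^{-z_k/4}\le C(\ln\ln n)^{-2}.
\]
The sum of $1/(mk)$ over the other pairs $m\le k\le n$ is $O((\ln n)^{3/2})$. Hence $\E(\LL_n[D_k])^2=O((\ln\ln n)^{-2})$, and (S2) applies. \QED

\begin{lem}\label{L6}
Let Assumption A hold, with $Z_n$ as in \eqref{defZ}. Then the variances of the $Z_n^{(i)}$ are bounded, and row $n$ is $z$-regular whenever $\ell_n\ge e^{200z}$. Moreover, if $U_n=f(\xi_n-Z_n)$ with $f\in C_c^2(\R^d)$, then for every $\eta>0$
\begin{equation}\label{early}
\PP\bigl(|U_n(t_n)-\E U_n|>\eta\bigr)=O\bigl((\ln\ln n)^{-2}\bigr).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} We may assume $\varepsilon_n\ge1/\ln n$. Call a quantity negligible if it is $O(\ell^{-A})$ for every $A$. Fix a component $i$, and let $E$ be the set of pairs in the sum \eqref{assA}. Then $|E|/n^2$ is negligible, and so $\Var Z_n^{(i)}\to2\tau_i$.

The level $u_*=u_n(-2\ln\ell)$ satisfies $u_*^2\ge\ell^2-8\ln\ell$. Put $\pi_j=\PP(X_j\ge u_*\mid\F_t)$. By \eqref{tail}, uniformly in $t\le1$,
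\begin{equation}\label{exc}
\sum_{(j,k)\in E}\E\pi_j\pi_k\le\ell^8\sum_{(j,k)\in E}n^{-2/(1+|r_{jk}|)}\quad\text{is negligible.}
\end{equation}
For the other pairs $j\ne k$ we have $|r_{jk}|\le C/\ell^2$. Taking $t=1$ gives $\E\varrho(32z)\le C/\ell^2$.

The derivative of $\PP(X_j>u,X_k>u)$ in $r_{jk}$ is the joint density at $(u,u)$. So for these other pairs and $u=u_n(z)$,
\[
\PP(X_j>u,\,X_k>u)\le\bar\Phi(u)^2+C\varphi(u)^2/\ell^2\le Ce^{-2z}/n^2.
\]
Since $(N-1)_+\le N(N-1)$, this and \eqref{exc} prove regularity.

The integrand of the martingale $U_n(t)$ is a sum over $i$ of vectors $\ell\sum_jc_jv_j$. If $j^*$ is the index of the maximum of component $i$, the coefficients are
\[
c_j=\E\Bigl[\partial_if(\xi_n-Z_n)\Bigl(\I(j^*=j)-\frac{\I(\tau_i>0)}n\Bigr)\ \Big|\ \F_t\Bigr].
\]
Here $\sum_j|c_j|\le C$ and $\tau_i\sum_jc_j=0$. Consequently
\begin{equation}\label{qv}
\ell^2\Bigl|\sum_jc_jv_j\Bigr|^2=\sum_{j,k}c_jc_k(\ell^2r_{jk}-2\tau_i)\le C\varepsilon_n+C\ell^2\sum_{(j,k)\in E\text{ or }j=k}|c_j||c_k| .
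\end{equation}
Split $c_j=c_j'+c_j''$ by inserting the indicators of $|Z_n|\le\ln\ell$ and of its complement. Then $\sum_j|c_j''|$ is bounded and has negligible mean. As $f$ has compact support, $|c_j'|\le C(\pi_j+1/n)$ for large $n$. By \eqref{exc}, \eqref{diag} and $\E\pi_j\le\ell^2/n$, the last term in \eqref{qv} has negligible mean, uniformly in $t\le t_n$.

So, outside an event of negligible probability, the quadratic variation of $U_n(\cdot)$ at time $t_n$ is at most $C\varepsilon_n$. By the exponential inequality for continuous martingales, the probability in \eqref{early} is at most $2\exp(-c\eta^2/\varepsilon_n)$ plus a negligible term. The claim follows because $\varepsilon_n\ln\ln\ln n\to0$. \QED

\noindent\textbf{Proof of Theorem \ref{T1}.} Define $z$ by $e^{-400z}=\delta_m+\delta_n+m/n+1/\ln m$. We may assume that $z$ is large, since otherwise the bound is trivial. Then $n\ge e^{130z}m$, and both rows are $z$-regular by Lemma \ref{L1}. With $F=f(\xi_m)$, $G=g(\xi_n)$ and $s=t_n(z)$,
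\[
\Cov(F,G)=\Cov(F(s),G(s))+\E[(F-F(s))(G-G(s))].
\]
The first term is $O(e^{-8z})$ by Lemma \ref{L2}. The second is $O(e^{-z/4})$ by Lemma \ref{L5}(i) with $Z_m=Z_n=0$. Hence the theorem holds with $c=1/1600$. \QED

\noindent\textbf{Proof of Theorem \ref{T2}.} Suppose that $\LL_n[\delta_k]\to0$. Then also $\LL_n[\delta_k^c]\to0$, and Theorem \ref{T1} gives $\Var\LL_n[f(\xi_k)]\to0$ for $f\in C_c^2(\R^d)$. In the situation of (ii), or of (i) with $H=\Lambda$, we have $\LL_n[\E f(\xi_k)]\to\int f\,dH$. Thus
\begin{equation}\label{test}
\LL_n[f(\xi_k)]\to\int f\,dH
\end{equation}
in probability. The measures $A\mapsto\LL_n[\I(\xi_k\in A)]$ have total mass tending to one, and $H$ is continuous. Using a countable dense family of functions $f$, and almost surely convergent subsequences, we obtain \eqref{ASLT} in probability. This proves (ii) and the sufficiency in (i).

For the necessity put $\Delta_k(x)=\PP(\xi_k\le x)-\Lambda(x)$. Bounded convergence gives $\LL_n[\Delta_k(x)]\to0$. The first claim of Lemma \ref{L1} gives $\liminf_k\Delta_k(x)\ge0$. Hence $\LL_n[|\Delta_k(x)|]\to0$ for every $x$. Approximating on a finite grid, by monotonicity, yields $\LL_n[\sup_x|\Delta_k(x)|]\to0$, and so $\LL_n[\delta_k]\to0$.

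For (iii) take $\kappa=2500$. If $n$ is large and $\ln m\ge\sqrt{\ln n}$, then $\ell_m\ge e^{200z_n}$ and $\delta_m\le(\ln\ln n)^{-2400}=e^{-300z_n}$. By Lemma \ref{L1}, Lemma \ref{L5}(ii) applies to $F_k=f(\xi_k)$. By Lemma \ref{L2} and (S1), also $\LL_n[F_k(t_k)-\E F_k]\to0$ a.s. So \eqref{test} holds almost surely, and with it \eqref{ASLT}. \QED

\noindent\textbf{Proof of Theorem \ref{T3}.} Let $f,g$ be as in Lemma \ref{L5}, $U_k=f(\xi_k-Z_k)$ and $F_k=U_kg(Z_k)$. Write
\begin{equation}\label{dec}
(U_k-\E U_k)g(Z_k)=\bigl[F_k-F_k(t_k)\bigr]+\bigl[F_k(t_k)-U_k(t_k)g(Z_k)\bigr]+\bigl[U_k(t_k)-\E U_k\bigr]g(Z_k).
\end{equation}
The logarithmic averages of all three terms tend to zero a.s. For the first this follows from Lemmas \ref{L6} and \ref{L5}(ii). The second has $L^1$ norm at most $C\,\E|Z_k-Z_k(t_k)|\le C\sqrt{1-t_k}$, so (S1) applies. The third is bounded, and we apply (S1) to the indicators of the events in \eqref{early} and let $\eta\downarrow0$.

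Let $\nu_n$ be the logarithmic average of the point masses at $(\xi_k-Z_k+\tau,\,Z_k)$, viewed as a measure on $\R^d\times[-\infty,\infty]^d$. Apply the above to countable dense families of functions $f$ and $g$, where $g$ extends continuously to $[-\infty,\infty]^d$ and $g=1$ is included. Almost surely the first marginal of $\nu_n$ converges to $H$, so $(\nu_n)$ is tight, and every limit point has the form $H\otimes\nu$.

Since $H$ is continuous, the boundary of $\{(y,w):y\le x+\tau-w\}$ is an $H\otimes\nu$-null set. Along the corresponding subsequence, both $\LL_n[\I(\xi_k\le x)]$ and $\LL_n[H(x+\tau-Z_k)]$ therefore converge to $\int H(x+\tau-w)\,\nu(dw)$. This proves \eqref{ASLT2}. \QED

\noindent\textbf{Proof of Corollary \ref{C1}.} We check Assumption A with $\tau_i=\tau_{ii}$ and $\varepsilon_n=2\max_i\varepsilon_{ii}(n)+C/\sqrt{\ln n}$. By \eqref{HW}, only lags below $ne^{-\sqrt{\ln n}}$ occur in \eqref{assA}. The lags below $n^\alpha$ contribute at most $2n^{1+\alpha-2/(1+\sigma)}$, a negative power of $n$. The others have $|r_{jk}|\le C/\ln n$ and contribute at most $Ce^{-\sqrt{\ln n}}$. So Assumption A holds. Part (i) follows from Theorem \ref{T3} and the weak limits quoted in Section 2.

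For (ii), averaging \eqref{HW} shows that $Z_n$ converges in distribution to $Z$. By \eqref{mix}, the sequence $\xi_n-Z_n+\tau$ is tight. The first term in \eqref{dec} is centred and the other two tend to zero in $L^1$, by Assumption A alone. Hence $\xi_n-Z_n$ and $Z_n$ are asymptotically independent.

So every limit law of $\xi_n-Z_n+\tau$ has the same convolution with the law of $Z$ as $H_{\tilde\lambda}$ has. A Gaussian characteristic function does not vanish, and thus this limit law is $H_{\tilde\lambda}$. Theorem \ref{T3} now gives \eqref{ASLT2}.

The function $H_{\tilde\lambda}$ is Lipschitz. By \eqref{cov}, the covariance of $H_{\tilde\lambda}(x+\tau-Z_m)$ and $H_{\tilde\lambda}(x+\tau-Z_n)$ has modulus at most $C\max_{i,j}|\Cov(Z_m^{(i)},Z_n^{(j)})|$. The last claim follows from (S2). \QED

\noindent\textbf{Proof of Corollary \ref{C2}.} As $r(n)\to0$, we have $\sup_{n\ge1}|r(n)|<1$. Mittal and Ylvisaker (1975) proved that $r(n)\ln n\to\tau$ implies $\PP(\xi_n\le x)\to\E\Lambda(x+\tau-\sqrt{2\tau}\,W(1))$. The preceding proof then gives \eqref{ASLT2} with $H=\Lambda$. Averaging the correlations yields, uniformly in $m\le n$,
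\begin{equation}\label{covZ}
\Cov(Z_m,Z_n)=(2\tau+o(1))\sqrt{\ln m/\ln n},\qquad n\to\infty .
\end{equation}
Thus the finite-dimensional laws of $(Z_{\lceil n^s\rceil})_{0<s\le1}$ converge to those of $\sqrt{2\tau/s}\,W(s)$.

With $\phi(w)=\Lambda(x+\tau-w)$ we have $\LL_n[\phi(Z_k)]=\int_0^1\phi(Z_{\lceil n^s\rceil})\,ds+o(1)$. All moments of this bounded integral converge, which proves the first limit. That limit is not degenerate, since its covariance with $W(1)$ equals $\int_0^1\sqrt{2\tau s}\,ds\cdot\E\phi'(\sqrt{2\tau}\,W(1))<0$.

By partial summation, $\LL_n[y_k]\to0$ implies $\sum_{k=2}^ny_k/(k\ln k)=o(\ln\ln n)$. So for the second claim we may replace the indicators by $\phi(Z_k)$. By \eqref{cov} and \eqref{covZ}, the resulting average has variance $O(1/\ln\ln n)$. It therefore converges almost surely along $n_s=\lceil\exp\exp(s^2)\rceil$, and hence along all $n$, as $\phi$ is bounded. \QED

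\noindent\textbf{Proof of Theorem \ref{T4}.} Let $s=s(n)$ be the integer with $2^s\le\ln n<2^{s+1}$. Let $G_s$ and $Y_{n,k}$ be independent standard Gaussian variables. For large $n$ put
\[
X_{n,k}=\sqrt{1-r_n}\,Y_{n,k}+\sqrt{r_n}\,G_s\quad(k\le n'),\qquad X_{n,k}=Y_{n,k}\quad(k>n').
\]
By the Borel-Cantelli lemma, almost surely $G_s\ge\sqrt{2\ln s}$ for infinitely many $s$. Let $\mathcal G$ be the $\sigma$-field generated by all the $G_s$.

(a) Take $n'=\lfloor n/s\rfloor$ and $r_n=\ln s/\ln n$. By Jensen's inequality, $\Phi^n(u)\le\PP(M_n\le u)\le\Phi^{n-n'}(u)$. Hence $\delta_n\le n'/n=O(1/\ln\ln n)$. If $G_s\ge\sqrt{2\ln s}$, then
\[
\frac{b_n-\sqrt{r_n}\,G_s}{\sqrt{1-r_n}}\le u_n(-\ln s+o(1)),
\]
and \eqref{dens} gives $\PP(M_n\le b_n\mid\mathcal G)\le e^{-2}+o(1)$.

(b) Take $n'=n$ and $r_n=\beta/(\ln n\,\ln s)$. Then $\delta_n\to0$ because $r_n\ln n\to0$. If $G_s\ge\sqrt{2\ln s}$, the same quotient is at most $u_n(-2\sqrt\beta+o(1))$. So $\PP(M_n\le b_n\mid\mathcal G)\le\Lambda(-2\sqrt\beta)+o(1)$.

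If \eqref{ASLT} held almost surely, the block averages $2^{-s}\sum_{k:\,s(k)=s}\I(M_k\le b_k)/k$ would tend to $e^{-1}$ almost surely. By dominated convergence, so would their conditional expectations given $\mathcal G$. This contradicts the bounds in (a) and (b). \QED

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berkes, I. and Cs\'aki, E. (2001). A universal result in almost sure central limit theory. \emph{Stochastic Process. Appl.} 94, 105--134.

Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Chen, S. and Lin, Z. (2006). Almost sure max-limits for nonstationary Gaussian sequence. \emph{Statist. Probab. Lett.} 76, 1175--1184.

Cheng, S., Peng, L. and Qi, Y. (1998). Almost sure convergence in extreme value theory. \emph{Math. Nachr.} 190, 43--50.

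Cs\'aki, E. and Gonchigdanzan, K. (2002). Almost sure limit theorems for the maximum of stationary Gaussian sequences. \emph{Statist. Probab. Lett.} 58, 195--203.

Fahrner, I. and Stadtm\"uller, U. (1998). On almost sure max-limit theorems. \emph{Statist. Probab. Lett.} 37, 229--236.

Hashorva, E. and Weng, Z. (2013). Limit laws for extremes of dependent stationary Gaussian arrays. \emph{Statist. Probab. Lett.} 83, 320--330. Theorem numbers refer to arXiv:1405.2570.

Hsing, T., H\"usler, J. and Reiss, R.-D. (1996). The extremes of a triangular array of normal random variables. \emph{Ann. Appl. Probab.} 6, 671--686.

Hu, Y. (1997). It\^o-Wiener chaos expansion with exact residual and correlation, variance inequalities. \emph{J. Theoret. Probab.} 10, 835--848.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

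Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes.} Springer.

Lin, F. (2009). Almost sure limit theorem for the maxima of strongly dependent Gaussian sequences. \emph{Electron. Commun. Probab.} 14, 224--231.

McCormick, W.P. (1980). Weak convergence for the maxima of stationary Gaussian processes using random normalization. \emph{Ann. Probab.} 8, 483--497.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

\endgroup
\end{document}
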